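# Exact worst-case rates of uniform convergence over time for a distributed particle filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Míguez and Vázquez studied the time-uniform convergence of a distributed particle filter under three hypotheses: likelihoods in $[1/a,a]$, a stable optimal filter, and a moment bound with parameters $(q,\epsilon)$ on the aggregate weights. We determine what rates these hypotheses can give, for a fixed observation sequence and stability that is uniform over priors. Let $\varphi(T)$ bound the total variation distance between predictive distributions $T$ steps after two different initializations. For a class of regular profiles $\varphi$ that decay more slowly than $1/((a^2-1)T)$, the worst-case time-uniform error of the standard filter with $N$ particles is, up to constants,
$$\min_{T\ge0}\Big\{\varphi(T)+\frac1N\prod_{k<T}\big(1+(a^2-1)\varphi(k)\big)\Big\}.$$
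A single model forces at least this error on every deterministic exchange scheme. For $\varphi(T)=(1+(a^2-1)T/\gamma)^{-1}$, $\epsilon>0$, and $M$ processors of fixed and sufficiently large size, the optimal exponent of $M$ is $(1-\epsilon/q)/\max\{2,1+\gamma\}$. Under exponential stability it is $(1-\epsilon/q)/2$, whatever the decay constant. We also give a time-homogeneous stable model with three states on which the standard filter has time-uniform error of exact order $N^{-1/3}$.

## 1. Introduction

A particle filter (PF) can run indefinitely on a fixed budget only if its errors do not accumulate. Since the work of Del Moral and Guionnet [5], this has usually been proved by showing that the optimal filter forgets old errors. Míguez and Vázquez [11] applied this method to the distributed resampling with non-proportional allocation (DRNA) scheme of [1], in which $M$ processing elements (PEs) hold $K$ particles each. They assume that the likelihoods lie in $[1/a,a]$ and that the largest aggregate weight has $q$-th moment $O(M^{\epsilon-q})$. Their first theorem states uniform convergence, without a rate, when the optimal filter is stable. When it forgets like $e^{-\nu T}$, their second theorem gives an error $O(M^{-\zeta})$ with
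$$\zeta<\min\Big\{1,\frac{\nu}{1+\log a}\Big\}\Big(\frac12-\frac{1+\epsilon}{q}\Big).\tag{1}$$

Related work on distributed filters has concentrated on the weights. Heine and Whiteley [8] showed that local exchange on a ring need not converge uniformly at rate $M^{-1/2}$. For strongly mixing models, the Monte Carlo rate follows from control of the effective sample size [13] or from a large spectral gap of the network [12].

Less is known about the role of stability, even for the centralized PF. Strong mixing gives the rate $N^{-1/2}$ [4]. Champagnat and Villemonais [3] showed, for homogeneous absorbed processes, that integrable uniform forgetting is automatically exponential. Under Lyapunov conditions, a polynomial rate was obtained in [2] and improved to $N^{-1/2}$ in [6]. In all these settings the optimal filter is exponentially stable. We know of no earlier result that determines the worst-case error from the speed of forgetting.

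This paper gives such a result. The Monte Carlo rate breaks down when the filter forgets at a speed of order $1/T$. At that speed the *exponent* of the error depends on the *constant* in front of $1/T$, and at speed $T^{-\kappa}$ with $\kappa<1$ the worst-case error is only logarithmic in $N$. We also find the best possible replacement for (1). With the values $q=4$ and $\epsilon=1/2$ used in the experiments of [11], the right side of (1) is at most $1/8$, while the optimal exponent is $7/16$.

The upper bound refines the telescoping argument of [4,5] by treating the fluctuations and the biases of the local errors separately. The main contribution is the matching construction. It contains a rare state whose particles reproduce critically and whose descendants come to dominate the posterior. The PF loses this state before most of the relevant descendants are born.

Section 2 describes the algorithm. Section 3 proves the upper and lower bounds and derives the rates. Section 4 treats a homogeneous finite model, and Section 5 concludes. Two lemmas are proved in the appendices.

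## 2. The distributed particle filtering algorithm

### 2.1. State space systems

A *model* consists of a prior $\tau_0$ on a space $\mathcal X$, Markov kernels $\tau_n$, and the likelihood functions $g_n$ of a fixed sequence of observations. We write $(h,\mu)=\int h\,d\mu$ and $\|\mu-\mu'\|=\sup_{0\le h\le1}|(h,\mu-\mu')|$. The predictive measures $\xi_n$ and the filters $\pi_n$ are given by
$$\pi_0=\tau_0,\qquad \xi_n=\pi_{n-1}\tau_n,\qquad (h,\pi_n)=\frac{(hg_n,\xi_n)}{(g_n,\xi_n)}.$$
Put $Q_{s,s+1}(x,dx')=g_s(x)\tau_{s+1}(dx'|x)$ and $Q_{s,n}=Q_{s,s+1}\cdots Q_{n-1,n}$, with $Q_{s,s}$ the identity. The map
$$\Phi_{n|s}(\mu)=\frac{\mu Q_{s,n}}{(Q_{s,n}1,\mu)}$$
sends $\xi_s$ to $\xi_n$. The speed of forgetting is measured by
$$\mathcal E(T)=\sup_{s\ge1}\ \sup_{\mu,\mu'}\|\Phi_{s+T|s}(\mu)-\Phi_{s+T|s}(\mu')\|.$$

### 2.2. The DRNA filter

There are $N=MK$ slots $i=(m,k)$, where $m$ denotes the PE. An exchange scheme consists of a period $n_0\ge1$ and a deterministic permutation $\beta$ of the slots.

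**Algorithm 1** ([1,11]). Draw $x_0^i\sim\tau_0$ independently and set $w_0^{i*}=1/N$. For $n\ge1$:

1. *Propagation.* Draw $\bar x_n^i\sim\tau_n(\cdot|x_{n-1}^i)$ independently, and set $\bar w_n^{i*}=w_{n-1}^{i*}g_n(\bar x_n^i)$.
2. *Local resampling.* Each PE draws $K$ particles independently from its own, with probabilities proportional to $\bar w_n^{i*}$. Each receives the average weight of that PE.
3. *Exchange.* If $n_0$ divides $n$, move the particle and weight in slot $i$ to slot $\beta(i)$.

The resulting particles and weights are $x_n^i$ and $w_n^{i*}$.

The standard PF is the case $M=1$.

### 2.3. Measure approximations

Let $w_n^i=w_n^{i*}/\sum_jw_n^{j*}$, and let $W_n^{(m)}$ be the sum of these weights in PE $m$. Set
$$\xi_n^N=\sum_iw_{n-1}^i\delta_{\bar x_n^i},\qquad \bar\pi_n^N\propto\sum_i\bar w_n^{i*}\delta_{\bar x_n^i},\qquad \pi_n^N=\sum_iw_n^i\delta_{x_n^i}.$$
We study
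$$\mathrm{Err}_p=\sup_{n\ge0}\ \sup_{0\le h\le1}\|(h,\pi_n^N)-(h,\pi_n)\|_p .$$
The history up to the end of step $n$ is denoted by $\mathcal F_n$, and the history up to its propagation stage by $\bar{\mathcal F}_n$. The $\sigma$-algebra $\bar{\mathcal F}_0$ is trivial.

## 3. Analysis

### 3.1. Assumptions and preliminary results

**Assumption 1.** For some $a>1$, we have $1/a\le g_n\le a$ for all $n$.

Write $b=a^2$ and $B=b-1$. Multiplying the likelihoods by $a$ changes no normalized quantity, so in all proofs we take $1\le g_n\le b$. The total unnormalized weight then never decreases.

**Assumption 2.** $\mathcal E\le\varphi$, where the *profile* $\varphi:\{0,1,\dots\}\to[0,1]$ has $\varphi(0)=1$ and tends to zero.

**Assumption 3.** There are $c\ge1$, $q\ge2$ and $0\le\epsilon<q$, independent of $M$, such that
$$E\big[(\max_mW_{jn_0}^{(m)})^q\big]\le c^qM^{\epsilon-q}\quad\text{for all }j\ge0.$$

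We write $\rho=1-\epsilon/q$. The range considered in [11] is $q\ge4$, $\epsilon<1$. For $M=1$, Assumption 3 holds with $c=1$ and every $q$.

**Remark 1.** Stability is formulated in [11] for the filters $\pi_n$, one bounded test function $h$ at a time. The proofs there apply it to random initial measures, so we read it as uniform over initial measures.

Let $\mathcal E^{\rm f}(h,T)$ be this uniform modulus and $\mathcal E^{\rm f}(T)=\sup_{0\le h\le1}\mathcal E^{\rm f}(h,T)$. Markov kernels contract total variation and Bayes' rule is $b$-Lipschitz. Hence $\mathcal E(T+1)\le\mathcal E^{\rm f}(T)$ and $\mathcal E^{\rm f}(T+1)\le b\,\mathcal E(T)$. In particular, all our examples are stable in the sense of [11].

Call a model *exponentially stable* if for each $h$ there is $\nu>0$ with $\mathcal E^{\rm f}(h,T)\le e^{-\nu T}$ for large $T$. The closed, convex, symmetric sets $\{h:\mathcal E^{\rm f}(h,T)\le e^{-T/j}\text{ for all }T\ge j\}$ then cover the Banach space of bounded measurable functions. By Baire's theorem, one of them contains a ball around zero. So Assumption 2 holds with a summable profile.

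Define
$$r(T)=\prod_{k=0}^{T-1}(1+B\varphi(k)),\qquad \mathcal R(N)=\inf_{T\ge0}\Big\{\varphi(T)+\frac{r(T)}N\Big\}.$$

**Definition.** A profile $\varphi=1/d$ is *slow* if $d$ is nondecreasing, $\sup_k(d(k+1)-d(k))<B$, and the sequence $\lambda(k)=(d(k)+B)/d(k+1)$ is nonincreasing.

For a slow profile put $f(T)=\varphi(T)r(T)$. Then $f(k+1)=\lambda(k)f(k)$, so the last condition says that $f$ is log-concave. Since $\lambda(k)-1=(B-d(k+1)+d(k))\varphi(k+1)$, there is $B_0>0$ with
$$B_0\,\varphi(k+1)\le\lambda(k)-1\le B\,\varphi(k+1).\tag{2}$$

**Example 1.** Let $\varphi_\gamma(T)=(1+BT/\gamma)^{-1}$ with $\gamma>0$. Then $r(T)\asymp T^\gamma$. For $\gamma>1$ this profile is slow and $\mathcal R(N)\asymp N^{-1/(1+\gamma)}$.

**Example 2.** The profile $(1+BT)^{-\kappa}$ is slow for $0<\kappa<1$. Indeed $d'\le\kappa B$, and differentiating $\log\lambda$ shows that $\lambda$ is nonincreasing because $d(x)\le1+Bx$. Here $\log r(T)\asymp T^{1-\kappa}$, so $\mathcal R(N)\asymp(\log N)^{-\kappa/(1-\kappa)}$.

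The first two lemmas are versions of standard estimates (compare [3,4]). We use the inequalities of Rosenthal, Burkholder and Marcinkiewicz–Zygmund in their usual forms; see [7] for the first two.

**Lemma 1.** Under Assumptions 1 and 2, $Q_{s,s+T}1(x)\le r(T)\,Q_{s,s+T}1(x')$ for all $x,x'$.

**Proof.** We have $Q_{s,s+T}1(x)=\prod_{k<T}(g_{s+k},\Phi_{s+k|s}(\delta_x))$. The $k$-th factors for $x$ and $x'$ are at least 1 and differ by at most $B\varphi(k)$. ∎

**Lemma 2.** Let $X_i$ be independent, let $w_i\in[0,\omega]$ sum to one, and put $\mu^N=\sum_iw_i\delta_{X_i}$ and $\mu=E\mu^N$. Suppose that $0<G\le r\,(G,\mu)$ and $\sup F-\inf F\le\phi$. Then
$$D=\frac{(GF,\mu^N)}{(G,\mu^N)}-\frac{(GF,\mu)}{(G,\mu)}$$
satisfies $\|D\|_q\le C_q\phi\sqrt{\omega r}$ for $q\ge2$, and $|ED|\le C\phi\,\omega r$.

**Proof.** Normalize so that $(G,\mu)=1$ and $(GF,\mu)=0$. Then $|F|\le\phi$ and $|D|\le\phi$, so we may assume $\omega r\le1$. Put $U=(GF,\mu^N)$ and $V=(G,\mu^N)-1$, so that $D=U-DV$.

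The centered summands of $V$ are bounded by $\omega r$, and their variances add up to at most $\omega r\sum_iw_iEG(X_i)=\omega r$. Rosenthal's inequality gives $\|V\|_q\le C_q\sqrt{\omega r}$, and in the same way $\|U\|_q\le C_q\phi\sqrt{\omega r}$. The first claim follows from $|D|\le|U|+\phi|V|$. The second follows from $ED=-E[DV]$ and the Cauchy–Schwarz inequality. ∎

The lower bounds use a linear description of the weights. Fix a starting time $s\ge1$, and for $t\ge0$ put
$$\mathcal G_t=\mathcal F_{s+t-1},\quad v_t^i=\frac{w_{s+t-1}^{i*}}{\sum_jw_{s-1}^{j*}},\quad \Lambda_t^i=v_t^i\,\tau_{s+t}(\cdot|x_{s+t-1}^i),\quad\Lambda_t=\sum_i\Lambda_t^i.$$
Let $P_t$ be the deterministic stochastic matrix on the slots that performs the averaging within PEs and the exchanges of steps $s,\dots,s+t-1$. Put $u_t=v_0P_t$.

**Lemma 3.** We have $v_t^i\ge u_t^i$ and, for $t\le t'$,
$$E[\Lambda_{t+1}|\bar{\mathcal F}_{s+t}]=\sum_iv_t^i\,Q_{s+t,s+t+1}(\bar x_{s+t}^i,\cdot),\tag{3}$$
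$$E[\Lambda_{t'}|\mathcal G_t]=\Lambda_tQ_{s+t,s+t'},\qquad E[\Lambda_t^i|\mathcal G_0]=\sum_jP_t(j,i)\,\Lambda_0^jQ_{s,s+t}.\tag{4}$$

**Proof.** Suppose that slot $i$ is filled by PE $m$ at step $s+t$. Then $v_{t+1}^i$ is the average of $v_t^jg_{s+t}(\bar x_{s+t}^j)\ge v_t^j$ over the slots $j$ of $m$. Also, $E[\Lambda_{t+1}^i|\bar{\mathcal F}_{s+t}]$ is the average of $v_t^jQ_{s+t,s+t+1}(\bar x_{s+t}^j,\cdot)$ over those slots. Summing over $i$ gives (3). The other claims follow by induction, using $E[v_t^j\delta_{\bar x_{s+t}^j}|\mathcal G_t]=\Lambda_t^j$. ∎

The last lemma is a weighted form of the classical fact that a critical branching process started from $1/z$ individuals dies out in time of order $1/z$. Throughout, $\eta=e^{-100}/4$. We make no attempt to optimize constants.

**Lemma 4.** There is $C_0=C_0(b)$ with the following property. Let $X_0,\dots,X_\ell\ge0$ be adapted to a filtration $(\mathcal G_t)$, with $EX_0\le1$. For $t<\ell$ suppose that
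$$X_t=\sum_i\alpha_t^ip_t^i,\qquad E[X_{t+1}|\mathcal G_t,\chi_t]=\sum_i\alpha_t^i\chi_t^i.$$
Here the sums are finite, $\alpha_t^i\ge0$ and $p_t^i\in[0,1/b]$ are $\mathcal G_t$-measurable, and given $\mathcal G_t$ the $\chi_t^i$ are independent Bernoulli$(p_t^i)$ variables. Suppose also that, for some $z\in(0,1]$,
$$z\ell\ge C_0\qquad\text{and}\qquad E\sum_i\alpha_t^ip_t^i\,1\{\alpha_t^i<z\}\le2\eta\quad\text{for all }t<\ell.$$
Then $P(X_t>1/100)\le1/50$ for some $t<\ell$.

**Proof.** See Appendix A. ∎

### 3.2. A uniform upper bound

**Theorem 1.** Let Assumptions 1–3 hold and put $N_e=KM^\rho$. There is $C=C(a,c,q,n_0)$ such that, for $1\le p\le q$ and every $T\ge0$,
$$\mathrm{Err}_p\le C\bigg[\varphi(T)+\frac{r(T)}{N_e}+\Big(\frac1{N_e}\sum_{k=0}^T\varphi(k)^2r(k)\Big)^{1/2}\bigg].\tag{5}$$
If $\varphi$ is slow, then $\mathrm{Err}_p\le C'\mathcal R(N_e)$, where $C'$ also depends on $\varphi$.

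**Proof.** It suffices to take $p=q$. Let $\omega_n=\max_iw_n^i$. Between exchanges, a normalized aggregate weight grows by a factor of at most $b^{n_0}$, and resampling divides it equally among $K$ particles. Hence
$$\|\omega_n\|_q\le cb^{n_0}/N_e\quad\text{for all }n.\tag{6}$$

Put $\hat\xi_1=\xi_1$ and $\hat\xi_s=\Phi_{s|s-1}(\xi_{s-1}^N)$ for $s\ge2$. Given $\bar{\mathcal F}_{s-1}$, the weights $w_{s-1}^i$ are fixed, the particles $\bar x_s^i$ are independent, and $\xi_s^N$ has mean $\hat\xi_s$. Fix $n\ge1$ and $0\le h\le1$, and define
$$D_s=\big(h,\Phi_{n|s}(\xi_s^N)-\Phi_{n|s}(\hat\xi_s)\big).$$
By telescoping, $(h,\xi_n^N-\xi_n)$ is the sum of the $D_s$ over $\max\{0,n-T\}<s\le n$, plus a remainder. The remainder is zero if $n\le T$. Otherwise it is $(h,\Phi_{n|n-T}(\xi_{n-T}^N)-\Phi_{n|n-T}(\xi_{n-T}))$, which is at most $\varphi(T)$ in absolute value.

Apply Lemma 2 conditionally, with $G=Q_{s,n}1$ and $F=Q_{s,n}h/Q_{s,n}1$. With $k=n-s$, Lemma 1 and (6) give
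$$\|D_s\|_q\le C\varphi(k)\sqrt{r(k)/N_e},\qquad \big\|E[D_s|\bar{\mathcal F}_{s-1}]\big\|_q\le C\varphi(k)r(k)/N_e.$$
The variables $D_s-E[D_s|\bar{\mathcal F}_{s-1}]$ are martingale differences. By the inequalities of Burkholder and Minkowski, their sum has norm at most $C(\sum_s\|D_s\|_q^2)^{1/2}$, which gives the third term of (5). The conditional means give the second term, because $B\sum_{k<T}\varphi(k)r(k)=r(T)-1$. This proves (5) for the predictive measures.

Next,
$$(h,\bar\pi_n^N-\pi_n)=\frac{\big(g_n(h-(h,\pi_n)),\ \xi_n^N-\xi_n\big)}{(g_n,\xi_n^N)}.$$
The denominator is at least 1, and the test function has oscillation at most $b$. Finally, Lemma 2 with $G=1$ and (6) bound the resampling error $(h,\pi_n^N-\bar\pi_n^N)$, and the error at time 0, by $CN_e^{-1/2}$. The term $k=0$ in (5) absorbs these.

If $\varphi$ is slow, (2) gives $f(k)-f(k-1)\ge(B_0/b)\varphi(k)f(k)$ for $k\ge1$. Therefore $\sum_{k\le T}\varphi(k)^2r(k)\le C\varphi(T)r(T)$. The third term of (5) is then at most a constant times the sum of the first two. Minimize over $T$. ∎

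### 3.3. A matching lower bound

Fix a slow profile $\varphi$. Let $\mathcal X=\{-1,0,1,\dots\}$ and $A=\{0,1,\dots\}$. We call $0$ the *source* and $-1$ the *sink*. The rescaled likelihood is $g=1+B1_A$ at all times. It arises, for instance, from observing $y_n=0$ when $Y_n$ is a centered Gaussian variable whose variance depends on whether $X_n\in A$.

Put $e_0=1$ and $e_j=f(j)-f(j-1)>0$ for $j\ge1$. Define a kernel $\tau$ by
$$\tau(0|0)=\frac1b,\qquad\tau(j+1|j)=\frac{e_{j+1}}{b\,e_j}\quad(j\ge0).$$
All remaining mass goes to the sink, which is absorbing. Let $Q(x,\cdot)=g(x)\tau(\cdot|x)$.

**Lemma 5.** The kernel $\tau$ is well defined, $Q^t(0,A)=f(t)$ and $Q^t(0,\mathcal X)=r(t)$. The homogeneous model $(\tau,g)$ has $\mathcal E=\varphi$.

**Proof.** We have $1+e_1=\lambda(0)\le b$. For $j\ge1$,
$$\frac{e_{j+1}}{e_j}=\lambda(j-1)\frac{\lambda(j)-1}{\lambda(j-1)-1}\le\lambda(j-1)\le b.\tag{7}$$
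So $\tau$ is a Markov kernel. A path from $0$ to $j$ in $t$ steps must wait at $0$ and then climb. Hence $Q^t(0,\{j\})=e_j$ for $0\le j\le t$, and $Q^t(0,A)=f(t)$. The identity
$$Q^{t+1}(x,\mathcal X)=Q^t(x,\mathcal X)+B\,Q^t(x,A)\tag{8}$$
now gives $Q^t(0,\mathcal X)=r(t)$.

For $j\ge1$ we have $Q^t(j,A)=e_{j+t}/e_j$, so (7) gives $Q^{t+1}(j,A)\le\lambda(t)Q^t(j,A)$. By (8), the ratio $d_j(t)=Q^t(j,\mathcal X)/Q^t(j,A)$ satisfies $d_j(0)=1$ and $d_j(t+1)\ge(d_j(t)+B)/\lambda(t)$. The sequence $d$ satisfies this recursion with equality, so $d_j\ge d$.

Thus after $t$ steps every predictive measure gives mass at least $1-\varphi(t)$ to the sink, and $\mathcal E(t)\le\varphi(t)$. The initial measures $\delta_0$ and $\delta_{-1}$ attain equality. ∎

To obtain one model that works for every $N$, we restart this chain repeatedly. A *reset* is a step whose kernel does not depend on the current state. An *idle step* is a reset to the sink. A *trial of length* $T\ge0$ consists of a reset that puts mass $\delta=1/r(T+1)\le1/b$ on the source and the rest on the sink, followed by $T$ steps with kernel $\tau$.

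A sequence $(T_j)_{j\ge1}$ defines a *trial model*: start at the sink and, for $j=1,2,\dots$, perform $j$ idle steps and then a trial of length $T_j$. We use two of these.

- In $\mathcal M_0$, all $T_j$ are zero. Every step is a reset, so $\mathcal E(T)=0$ for $T\ge1$.
- In $\mathcal M_\varphi$, for all $k$ and $T$ the sequence contains $k$ consecutive zeros followed by $T$. A window that contains a reset forgets completely, so $\mathcal E=\varphi$ by Lemma 5.

Call a set of slots *closed* if it is a union of PEs and is invariant under $\beta$.

**Lemma 6.** There is $c_1=c_1(a,\varphi)>0$, and for each $N_*\ge1$ a length $T(N_*)\ge1$, such that the following holds for all $M,K,n_0,\beta$. Let a trial of length $T$ start at time $s$, and consider the event that some closed set of at most $N_*$ slots carries a fraction at least $1-\eta$ of the weight at time $s-1$. On this event,
$$E\big[|\pi_{s+T}^N(A)-\pi_{s+T}(A)|\,\big|\,\mathcal F_{s-1}\big]\ge\begin{cases}c_1N_*^{-1/2}&\text{if }T=0,\\ c_1\mathcal R(N_*)&\text{if }T=T(N_*).\end{cases}$$

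**Proof.** Condition on $\mathcal F_{s-1}=\mathcal G_0$, use the notation of Lemma 3, and put $\chi_t^i=1\{\bar x_{s+t}^i=0\}$.

Let $T=0$. Then $\xi_s^N(A)-\xi_s(A)=\sum_iv_0^i(\chi_0^i-1/b)$, and $\sum_i(v_0^i)^2\ge(1-\eta)^2/N_*$. By the Marcinkiewicz–Zygmund inequality, this difference has $L_1$ norm at least a constant times $N_*^{-1/2}$. Bayes' rule acts on the mass of $A$ by $x\mapsto bx/(1+Bx)$, whose derivative is at least $1/b$. Resampling cannot decrease the $L_1$ error, by Jensen's inequality. This proves the first case.

For the second case, put
$$\ell=\Big\lceil\frac{d(T)}{200B}\Big\rceil,\qquad z=\min\Big\{1,\frac{\eta}{N_*\delta}\Big\},\qquad C_1=\frac{200BC_0}{\eta}.$$
Since $d(T)\to\infty$ and $d(T)\le1+BT$, there is $T_0\ge1$ such that $C_0\le\ell\le T$ whenever $T\ge T_0$. Let $T=T(N_*)$ be the least $T\ge T_0$ with $r(T)d(T)\ge C_1N_*$. Then $z\ell\ge C_0$.

*The source is lost early.* Put
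$$\alpha_t^i=v_t^i/\delta,\qquad p_t^i=\tau_{s+t}(\{0\}|x_{s+t-1}^i),\qquad X_t=\Lambda_t(\{0\})/\delta.$$
We have $X_0=1$ and $Q(x,\{0\})=1\{x=0\}$. So (3) gives the structure required in Lemma 4, and (4) gives $E[\alpha_t^ip_t^i]=u_t^i$.

If $\alpha_t^i<z$, then $u_t^i\le v_t^i<\eta/N_*$. The slots in the closed set with $u_t^i<\eta/N_*$ have total $u_t$-mass at most $\eta$. The $u_t$-mass outside the closed set is constant in $t$, and is also at most $\eta$. Lemma 4 therefore applies, and yields $t<\ell$ with $P(X_t>1/100)\le1/50$.

*Descendants born before time $t$ contribute little.* Since $Bt\le d(T)/200$, we have $d(T-t)\ge d(T)/2$. By (2),
$$f(T)-f(T-t)\le Bt\,\varphi(T-t)f(T)\le f(T)/100.\tag{9}$$
Let $Y=\sum_iv_{T+1}^i1_A(x_{s+T}^i)$ and $y=b\delta f(T)$. We have $E[Y|\mathcal G_T]=b\Lambda_T(A)$. By (4) and Lemma 5, $EY=y$ and
$$E[Y|\mathcal G_t]=b\delta X_tf(T-t)+\Theta,$$
where $\Theta\ge0$ is the contribution of the states $j\ge1$ under $\Lambda_t$. As $EX_t=1$, (9) gives $E\Theta\le y/100$. Markov's inequality now yields
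$$P(Y>y/4)\le\frac1{50}+\frac4y\,E\big[Y\,1\{X_t\le1/100\}\big]\le\frac1{50}+\frac8{100}=\frac1{10}.$$

*Comparison with the optimal filter.* Since $\sum_iv_{T+1}^i\ge1$, we have $\pi_{s+T}^N(A)\le Y$. On the other hand,
$$\pi_{s+T}(A)=\frac{y}{1-\delta+\delta r(T+1)}\ge\frac y2,\qquad y=\frac{b\varphi(T)}{1+B\varphi(T)}\ge\varphi(T).$$
The error is thus at least $\varphi(T)/4$ with probability at least $9/10$.

If $T>T_0$, the minimality of $T$ gives
$$\mathcal R(N_*)\le(1+C_1)\varphi(T-1)\le(1+C_1)\,b\,\varphi(T).$$
If $T=T_0$, use $\mathcal R(N_*)\le2$. ∎

**Theorem 2.** Let $\varphi$ be slow. The model $\mathcal M_\varphi$ satisfies Assumption 1 and has $\mathcal E=\varphi$. For every $M$, $K$ and exchange scheme $(n_0,\beta)$,
$$\limsup_{n\to\infty}E|\pi_n^N(A)-\pi_n(A)|\ge c_1\mathcal R(MK).$$

**Proof.** The set of all slots is closed, and trials of length $T(MK)$ occur infinitely often. Apply Lemma 6 with $N_*=MK$. ∎

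### 3.4. Convergence rates

We begin with the standard PF.

**Corollary 1.** Let $M=1$ and $1\le p<\infty$. For every slow profile, the supremum of $\mathrm{Err}_p$ over models satisfying Assumptions 1 and 2 is of exact order $\mathcal R(N)$. For the following profiles, its order is as shown.

| Profile $\varphi(T)$ | Worst-case error |
|---|---|
| summable, or $\varphi_\gamma$ with $\gamma<1$ | $N^{-1/2}$ |
| $\varphi_1$ | between $N^{-1/2}$ and $(N^{-1}\log N)^{1/2}$ |
| $\varphi_\gamma$ with $\gamma>1$ | $N^{-1/(1+\gamma)}$ |
| $(1+BT)^{-\kappa}$ with $0<\kappa<1$ | $(\log N)^{-\kappa/(1-\kappa)}$ |

**Proof.** For slow profiles, combine Theorems 1 and 2 with Examples 1 and 2. For the first two rows, the lower bound follows from Lemma 6 applied to $\mathcal M_0$. For the upper bound, let $T\to\infty$ in (5) if $\varphi$ is summable, and otherwise take $T=\lceil\sqrt N\rceil$. ∎

We now turn to the regime of [11], in which $K$ is fixed and $M\to\infty$. To show that the factor $\rho$ is necessary, we need exchange maps that satisfy Assumption 3 while only about $M^\rho$ PEs carry appreciable weight.

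Fix $\rho'\in(\rho,1)$ and put $J=\lceil M^{\rho'}\rceil$. Partition the PEs into blocks with sizes in $[J,2J)$. In a block of size $M_0$, number the PEs and their particles from zero, and set
$$\beta_M(m,k)=(m',k'),\qquad\text{where }Km+k=k'M_0+m',\quad0\le m'<M_0.\tag{10}$$
Each block is closed, and is wired as a generalized de Bruijn network [9].

**Lemma 7.** Let $K>b^{n_0}$ and $0<\rho<\rho'<1$. In every trial model, the maps (10) satisfy Assumption 3 for some $c$ independent of $M$.

**Proof.** See Appendix B. ∎

Fix $a,K,n_0,q,\epsilon$ and $1\le p\le q$. Call $\zeta$ *admissible* for a class of models if $\mathrm{Err}_p=O(M^{-\zeta})$ for every model in the class and every sequence of exchange maps satisfying Assumption 3. The implied constant may depend on the model and on the sequence.

**Theorem 3.** Let $K>a^{2n_0}$ and $0<\epsilon<q$.

(i) For the exponentially stable models satisfying Assumption 1, the largest admissible exponent is $\frac12(1-\epsilon/q)$.

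(ii) For the models satisfying Assumptions 1 and 2 with profile $\varphi_\gamma$, the supremum of the admissible exponents is
$$\frac{1-\epsilon/q}{\max\{2,\,1+\gamma\}}.$$
It is attained if $\gamma\ne1$.

The admissibility assertions hold for every $K\ge1$, and also for $\epsilon=0$.

**Proof.** Admissibility follows from Theorem 1 and Remark 1, with $T$ chosen as in Corollary 1 and $N_e$ in place of $N$.

For the converse, use the maps (10). Take the model $\mathcal M_{\varphi_\gamma}$ in (ii) when $\gamma>1$, and $\mathcal M_0$ in all other cases. Assumption 3 holds by Lemma 7.

Fix $M$. We claim that after $k$ consecutive trials of length zero, with $k$ large, one block holds a fraction at least $1-\eta$ of the weight with probability at least $1/2$. During these trials the propagated particles are independent draws, and they determine the evolution of the weights. Call a trial *pure* for a block if all propagated particles of the block are in the same state. A pure trial multiplies all weights in the block by a common factor, either $1$ or $b$.

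Condition on the earlier history, on which trials are pure for which blocks, and on the propagated particles of each block in its other trials. The logarithm of the unnormalized weight of a block is then a constant plus $\log b$ times a binomial variable. These variables are independent across blocks. Their success probabilities lie in $(0,1)$ and depend only on the block size, and their numbers of trials tend to infinity in probability as $k\to\infty$.

The largest atom of such a binomial law tends to zero. Hence, with probability tending to one, no two blocks have a weight ratio in $[\eta/M,M/\eta]$. This proves the claim.

Idle steps preserve the weight of each block. We may therefore apply Lemma 6, with $N_*=2KJ\le4KM^{\rho'}$, to a trial that follows $k$ trials of length zero. In $\mathcal M_0$ this gives $\mathrm{Err}_1\ge c'M^{-\rho'/2}$. In $\mathcal M_{\varphi_\gamma}$ we choose a trial of length $T(N_*)$ and obtain $\mathrm{Err}_1\ge c'M^{-\rho'/(1+\gamma)}$. In both cases $c'>0$ is independent of $M$. Since $\rho'>\rho$ can be arbitrarily close to $\rho$, no larger exponent is admissible. ∎

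### 3.5. Discussion

Theorem 3(i) shows how far (1) can be improved. The factor involving $\nu$ and $a$ can be removed, and the loss $(1+\epsilon)/q$ can be reduced to $\epsilon/(2q)$ but no further. Theorem 2 concerns the first theorem of [11]: stability alone gives no polynomial rate, however well the weights are balanced.

The threshold $\gamma=1$ has a meaning for the optimal filter itself. Take $G$ and $F$ as in the proof of Theorem 1, and center $F$ so that $(GF,\mu')=0$. The identity
$$\big(h,\Phi_{s+T|s}(\mu)-\Phi_{s+T|s}(\mu')\big)=\frac{(GF,\mu-\mu')}{(G,\mu)}$$
shows that $\Phi_{s+T|s}$ is $r(T)\varphi(T)$-Lipschitz. For $\varphi_\gamma$ with $\gamma<1$ this constant tends to zero, so every model in the class is in fact exponentially stable. For $\gamma>1$, Lemma 5 shows that the profile is attained exactly.

The results have several limits. They concern worst cases for fixed observations, and say nothing about averages over observations drawn from the model. The lower bounds do not cover exchanges chosen adaptively. The networks in Theorem 3 are directed and disconnected, as Algorithm 1 permits; Theorem 2 holds for all networks. A factor $\sqrt{\log N}$ is unresolved at $\gamma=1$. For $\epsilon=0$ or $K\le a^{2n_0}$, we have not shown that our examples can satisfy Assumption 3 with $K$ fixed.

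## 4. A homogeneous finite example

### 4.1. State space model

The loss of the Monte Carlo rate requires neither resets nor infinitely many states. Fix an integer $k\ge2$. Let $\mathcal X=\{0,\dots,k\}$, $A=\{0,\dots,k-1\}$, $g=1+B1_A$ and $\tau_0=\delta_0$. State $k$ is absorbing. From $j<k$, the chain stays put with probability $1/b$ and otherwise moves to $j+1$.

The matrix $Q(x,\cdot)=g(x)\tau(\cdot|x)$ is a Jordan block with superdiagonal $B$, the familiar source of polynomial convergence in reducible chains. We have
$$Q^n(i,\{i+j\})=\binom njB^j.$$
Starting from $i$, the predictive mass of $A$ after $T$ steps is $(k-i)/(BT)+O(T^{-2})$. As in Lemma 5, $\mathcal E(T)$ is the largest of these masses, so
$$\mathcal E(T)=\frac{k}{BT}+O(T^{-2}).$$

### 4.2. The exact rate

**Theorem 4.** For this model, the standard PF satisfies $\mathrm{Err}_p\asymp N^{-1/(k+1)}$ for every $1\le p<\infty$. With three states the rate is $N^{-1/3}$.

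**Proof.** With $\varphi=\mathcal E$ we have $r(T)=O(T^k)$. The upper bound is (5) with $T=\lceil N^{1/(k+1)}\rceil$.

For the lower bound, use Lemma 3 with $s=1$ and put $\Gamma_n=b\Lambda_{n-1}$. Then $E\Gamma_n=Q^n(0,\cdot)$. Let $Z_n=\Gamma_n(\mathcal X)$ and $z_n=Q^n(0,\mathcal X)\sim(Bn)^k/k!$. Both sequences are nondecreasing and start at $b$. Moreover,
$$Z_{n+1}/Z_n=\big(1-(1-1/b)\,\bar\pi_n^N(A)\big)^{-1},$$
and the same formula holds for $z_{n+1}/z_n$ with $\pi_n$ in place of $\bar\pi_n^N$. The logarithm of the right side is $B$-Lipschitz in $\bar\pi_n^N(A)=E[\pi_n^N(A)|\bar{\mathcal F}_n]$. Therefore
$$E|\log(Z_n/z_n)|\le Bn\,\mathrm{Err}_1.\tag{11}$$

Choose an integer $D\ge3$ with $(1-2/D)^k>0.995$. Let $T=\lceil CN^{1/(k+1)}\rceil$ and $z=\min\{1,z_T/(2N)\}$. For a large enough $C=C(a,k)$ we have $zT\ge C_0$ and $z_{DT-2T}\ge0.99\,z_{DT}$.

Suppose that $BDT\,\mathrm{Err}_1\le(\log2)/10$. By (11), the events $S=\{Z_T\ge z_T/2\}$ and $S'=\{Z_{DT}\ge z_{DT}/2\}$ each have probability at least $0.9$.

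Apply Lemma 4 with $\ell=T$ to $X_t=1_S\Gamma_{T+t}(\{0\})$ and the filtration $(\mathcal F_{T+t-1})$. Here $EX_0\le Q^T(0,\{0\})=1$, and the coefficients $\alpha_t^i=1_SZ_{T+t}/N$ are either zero or at least $z$. We obtain $n\in[T,2T)$ with
$$P\big(S\cap\{\Gamma_n(\{0\})>1/100\}\big)\le1/50.$$
By (4), $E[Z_{DT}|\mathcal F_{n-1}]=\Gamma_n(\{0\})z_{DT-n}+\Theta$, where $\Theta\ge0$ and $E\Theta=z_{DT}-z_{DT-n}\le z_{DT}/100$. Markov's inequality gives $P(S\cap S')\le0.02+0.04$. This contradicts $P(S\cap S')\ge0.8$. Hence $\mathrm{Err}_1>(\log2)/(10BDT)$. ∎

## 5. Conclusions

For likelihoods bounded above and below and a slow forgetting profile, the worst-case time-uniform error of the standard PF has order $\mathcal R(N)$, and no deterministic DRNA exchange scheme improves on it. The moment condition of [11] gives the same upper bound with $KM^{1-\epsilon/q}$ in place of $N$. For $\epsilon>0$ and fixed $K>a^{2n_0}$, the resulting exponents are optimal, both under exponential stability and for the profiles $\varphi_\gamma$. It remains to find the corresponding rates for typical observations.

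## Appendix A. Proof of Lemma 4

For a Bernoulli$(p)$ variable $\chi$ with $p\le1/b$, let $\psi_p(y)=\log Ee^{-y(\chi-p)}$. This function is convex and nonnegative, with $\psi_p(0)=\psi_p'(0)=0$. Its second derivative is $p_y(1-p_y)$, where $p_y=pe^{-y}/(1-p+pe^{-y})$ lies in $[p/3,p]$ for $0\le y\le1$.

With $\kappa_0=(1-1/b)/6$ it follows that $\psi_p(z)\ge\kappa_0pz^2$. By convexity, $\psi_p(y)\ge\kappa_0zpy$ for $y\ge z$.

Let $L_t=\sum_i\alpha_t^ip_t^i1\{\alpha_t^i<z\}$. Jensen's inequality and conditional independence give
$$E[e^{-X_{t+1}}|\mathcal G_t]\ge e^{-X_t}\exp\Big(\sum_i\psi_{p_t^i}(\alpha_t^i)\Big)\ge e^{-X_t}\big(1+\kappa_0z(X_t-L_t)\big).$$
Taking expectations and summing over $t<\ell$, we find
$$\kappa_0z\sum_{t<\ell}\big(E[X_te^{-X_t}]-2\eta\big)\le1.$$
Set $C_0=2e^{100}/\kappa_0$. Then some $t<\ell$ has $E[X_te^{-X_t}]\le e^{-100}$.

On $[1/100,100]$ we have $xe^{-x}\ge100e^{-100}$, so $X_t$ lies in this interval with probability at most $1/100$. Also $P(X_t>100)\le1/100$, because $EX_t=EX_0\le1$. ∎

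## Appendix B. Proof of Lemma 7

The argument is a moment recursion of the kind used for multiplicative cascades [10]. The constants $C$ below do not depend on the block size or on time.

*Growth of the mean.* Let $H(t)=\sup_{s,x}Q_{s,s+t}1(x)$, which is nondecreasing in $t$. Resets split $Q_{s,s+t}1(x)$ into factors. The factor before the first reset is at most $r(t)$, by Lemmas 1 and 5 and comparison with the sink. Idle steps contribute 1, and each trial starting in the window contributes at most 2. Because of the idle steps, $O(\sqrt t)$ trials start in the window. Since $\varphi\to0$,
$$H(t)\le r(t)\,2^{O(\sqrt t)}=e^{o(t)}.\tag{12}$$

*Tree structure.* Consider a block of size $M_0\ge K$; smaller blocks occur for finitely many $M$ and only affect $c$. Let $L=\lfloor\log_KM_0\rfloor$ and $H=H(n_0L)$. In the exchange graph, the paths of length $j$ from $m$ end at $K^jm+l$ modulo $M_0$, for $0\le l<K^j$. So for $j\le L$ there is at most one path of length $j$ between two given PEs.

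Condition on the history up to an exchange time, or up to time 0. Scale the block's weight to one and let $w$ be its largest aggregate weight. Let $V_j(m)$ be the unnormalized aggregate weight of PE $m$ after $j\le L$ further exchanges. With $\theta=b^{n_0}/K<1$,
$$V_j(m)\le\theta\sum_{m'\to m}V_{j-1}(m'),\qquad EV_j(m)\le H\min\{w,K^{-j}\}.\tag{13}$$
The second bound follows from (4), because $m$ has $K^j$ distinct ancestors, each entering with coefficient $K^{-j}$. The $K$ summands in the first bound are independent: by uniqueness of paths, they depend on the random draws of disjoint sets of PEs in each period.

*Moments.* Let $Y_1,\dots,Y_K\ge0$ be independent and let $p\ge4$. Their sum is at most the largest plus $K$ times the second largest. The $p$-th power of the second largest is at most $\sum_{i<j}(Y_iY_j)^{p/2}$. Hence
$$\Big\|\sum_iY_i\Big\|_p\le K^{1/p}\max_i\|Y_i\|_p+K^2\max_i\|Y_i\|_{p/2}.$$
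For every $\iota>0$, interpolation and Young's inequality give $\|Y\|_{p/2}\le\iota\|Y\|_p+C_{p,\iota}\|Y\|_1$.

Define $\sigma\in(0,1/2)$ by $K^{-\sigma}=\sqrt\theta$. Take $p$ large and $\iota$ small, so that $\theta(K^{1/p}+K^2\iota)\le\sqrt\theta$. By (13), the conditional norms $y_j=\max_m\|V_j(m)\|_p$ satisfy $y_0=w$ and
$$y_j\le K^{-\sigma}y_{j-1}+CH\min\{w,K^{-j}\}.$$
Since $\min\{w,K^{-j}\}\le w^{1-\sigma}K^{-\sigma j}$, we obtain
$$y_j\le CHw\quad(j\le L),\qquad y_L\le C(L+1)H\,w^{1-\sigma}K^{-\sigma L}.\tag{14}$$

*Iteration.* The weight of the block never decreases. So after $j$ exchanges, the largest share of it held by one PE has conditional $L_p$ norm at most $M_0^{1/p}y_j$.

Let $x_i$ be $M_0$ times the unconditional $L_p$ norm of this largest share at time $in_0$. By (12), $(L+1)H=M_0^{o(1)}$. Also $K^L>M_0/K$, and $w=1/M_0$ at time 0. With $D=CM_0^{2/p}\ge1$, (14) and Jensen's inequality give
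$$x_i\le D\quad(i\le L),\qquad x_{i+L}\le D\,x_i^{1-\sigma}\quad(i\ge0).$$
By induction, $x_i\le D^{1/\sigma}$ for all $i$.

A PE's share of the total weight is at most its share of its block's weight, and there are at most $M$ blocks. For large $p\ge\max\{q,2/\sigma\}$ we conclude that
$$\sup_i\big\|\max_mW_{in_0}^{(m)}\big\|_q\le C\,M^{1/p}J^{-1+2/(p\sigma)}.$$
Here $\sigma$ does not depend on $p$, and $J\ge M^{\rho'}$ with $\rho'>\rho$. For $p$ large enough the right side is at most $CM^{-\rho}$, which is Assumption 3. ∎
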